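# Generating in the Limit from Imprecise Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In language generation in the limit, a learner sees strings from an unknown target language and must produce new ones. Recent work scores the learner by precision, tail precision and recall, but scores the adversary by recall alone. We apply precision to the adversary as well and ask: how much more precise than its data can a generator be, and at what cost in recall? For every countable collection, we show that the optimal precision from data of precision $p$ is $\varphi(p)$, obtained by rounding $p$ up to a *spectrum* of finite game values. Thresholds in data quality are always rational, and $\varphi(p)$ exceeds $p/(1-p)$ only if it is attainable without data. For every $x\in[0,1]$, a novel generator attains recall $x/(1+x)$ together with precision $(1-x)\varphi(p)+xp$ and, with growing batches, tail precision $(1-x)\varphi(p)$. Both curves are tight for every spectrum. When the data are precise in each batch and recall is required in every definable part of the target, we determine the exact frontier of every countable collection.

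## 1 Introduction

In identification in the limit (Gold, 1967; Angluin, 1980), a learner must eventually name a target language $T$ from a countable collection $\mathcal T$, which is usually impossible. Kleinberg and Mullainathan (2024) showed that eventually producing unseen strings of $T$ is always possible. Kleinberg and Wei (2025, 2026) showed that a deterministic generator can also cover half of $T$, and no more. Cai et al. (2026) simplified their argument and treated randomized generators.

Strauss, Butoi and Cotterell (2026) recast validity and coverage as precision and recall, and allowed infinitely many errors at a vanishing rate. Ganju et al. (2026) use such errors to meet deadlines, and Panigrahi, Wei and Zhang (2026) obtain hierarchies of error rates for uncountable collections. For countable collections, however, precision and recall do not compete in the framework of Strauss et al.: each of their generators has precision one.

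Their notions of precision apply to any growing sequence of finite sets, including the adversary's. We ask what happens when the adversary has precision $p$. Two points of reference are known. Mehrotra et al. (2025) characterize when noise can be removed *completely*. Kleinberg, Peale and Reingold (2026) and Li, Raman and Tewari (2026) bound the generator's errors in terms of the adversary's, which addresses *matching* the data. We determine what lies between these two points, and its price in recall (Figure 1).

Our contributions are as follows. First, we find the optimal precision $\varphi(p)$ for every countable collection and every $p$, and prove universal restrictions on the function $\varphi$. Second, we find the recall that a novel generator must give up to be more precise than its data. Third, we show that controlling errors in every batch, rather than on average, has an exact additional cost. Finally, we give an exact frontier for all countable collections under a stronger notion of recall. All of our generators come from one template.

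| Generator | Recall | Precision | Tail precision | Optimal for |
|---|---|---|---|---|
| $\gamma$-novel, $\gamma<1$ | $1$ | $\varphi(p)$ | $\varphi(p)$ | every collection |
| novel | not required | $\varphi(p)$ | $\varphi(p)$ | every collection |
| novel | $\frac{x}{1+x}$ | $(1-x)\varphi(p)+xp$ | $(1-x)\varphi(p)$ | every towered collection (§3.2) |

*Figure 1: Guarantees against adversaries of precision at least $p$, for $x\in[0,1]$. They hold for every countable collection. Tail precision refers to growing batches.*

## 2 Precision and its spectrum

### 2.1 Preliminaries

Fix an enumeration of $\Sigma^*$, inducing an order $\prec$, and a countable collection $\mathcal T=\{L_1,L_2,\dots\}$ of infinite languages. The list may contain repetitions. For an infinite set $C$, let $C[N]$ denote its $N$ smallest strings.

Following Strauss et al. (2026), an **exhaustion** $\mathbf X$ of an infinite set $X$ is a chain of finite sets $\emptyset=X_0\subseteq X_1\subseteq\cdots$ with union $X$. Write $\Delta X_n=X_n\setminus X_{n-1}$. Their lower **precision**, **tail precision** and **recall** are

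$$
\pi(T,\mathbf X)=\liminf_{n}\frac{|T\cap X_n|}{|X_n|},\qquad
\tau(T,\mathbf X)=\liminf_{n}\frac{|T\cap \Delta X_n|}{|\Delta X_n|},\qquad
\rho(T,X)=\liminf_{N}\frac{|T[N]\cap X|}{N},
$$

where $0/0=1$. Averaging over rounds gives $\tau\le\pi$.

### 2.2 The spectrum of a collection

**A warm-up.** Suppose three languages have infinite pairwise intersections but no common string. If the adversary cycles through the three intersections, it has precision $2/3$ for each language. The generator then learns nothing, and its precision is at most $2/3$ for one of the three. If the adversary's precision is even slightly higher, at most two candidates are plausible at a time, and the generator can play in their intersection. The optimal precision thus jumps from $2/3$ to $1$.

**Cells and values.** A **family** is a finite nonempty set $F\subseteq\mathcal T$. Its **atoms** are the classes of strings that belong to the same members of $F$, and its **cells** are its infinite atoms. Let $M(F)$ be the set of probability distributions on the cells. For $\mu\in M(F)$, let $\mu(L)$ be the mass of the cells contained in $L$.

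**Definition 2.1.** The **value** of a family is
$$v(F)=\max_{\mu\in M(F)}\ \min_{L\in F}\mu(L).$$
The **spectrum** of $\mathcal T$ is the set of all values. For $p\in[0,1]$, let
$$\varphi(p)=\inf\{v(F): v(F)\ge p\}.$$

The value is Kelley's (1959) intersection number, taken modulo finite sets. It is a positive rational, and singletons have value $1$. Clearly $\varphi(p)\ge p$ and $\varphi(\varphi(p))=\varphi(p)$.

**Example 2.2.** If $\mathcal T$ is infinite and its members have finite pairwise intersections, then $v(F)=1/|F|$ and $\varphi(p)=1/\lfloor1/p\rfloor$ for $p>0$. This staircase resembles Pitt's (1989) hierarchy for probabilistic identification.

At the other extreme, for $1\le s\le t$, consider the $t$ regular languages
$$\{a^\ell:(\ell-i)\bmod t<s\},\qquad 0\le i<t.$$
Each string lies in at most $s$ of them, and the uniform distribution on residues gives each mass $s/t$. Their value is therefore $s/t$. Hence $\varphi(p)=p$ whenever $\mathcal T$ contains all infinite regular languages.

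**Theorem 2.3.** *For every countable collection, the following hold.*

1. *Suppose $q=\varphi(p)>p$. Every family of value below $p$ has a subfamily of value below $p$ with fewer than $q/(q-p)$ members. Moreover, there is $p^-<p$ such that $v(F)>p^-$ implies $v(F)\ge q$.*
2. *The function $\varphi$ is left-continuous, and it is continuous at every irrational $p$.*
3. *For $p<1$, we have $\varphi(p)\le\max\{\varphi(0),\,p/(1-p)\}$.*

*Proof sketch.* Take a minimal family of value below $p$. Deleting any member raises the value to at least $\varphi(p)$. Mixing the resulting optimal distributions bounds both the size of the family and $\varphi(p)$. The full proof is in Appendix A. ∎

The staircase approaches equality in (3) as $p\downarrow 1/(k+1)$. The finite families in Example 2.2, viewed as collections, show that every rational in $(0,1)$ occurs as a jump.

**Relation to Mehrotra et al. (2025).** Their Theorem 5.4 states that eventually valid generation tolerates noise rate $c$, with arbitrary omissions, if and only if every family whose members all fit a common stream with noise $c$ has infinite intersection. A family has infinite intersection exactly when its value is $1$. Up to the convention at the boundary, their condition is therefore $\varphi(1-c)=1$, the top step of $\varphi$.

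## 3 Generation in the limit

### 3.1 Imprecise adversaries

A **schedule** is a function $f:\mathbb N\to\mathbb N$. Put $S_n=\sum_{i\le n}f(i)$ and $f^*(n)=\max_{i\le n}f(i)$. We consider the **single-step** schedule $f\equiv1$ and **growing** schedules, for which $f(n)\to\infty$ and $f(n)=o(S_n)$. An example is $f(n)=n$. In both cases $f^*(n)=o(S_n)$. Results hold for both kinds of schedule unless we say otherwise.

In round $n$, the adversary adds at most $f(n)$ strings to its exhaustion $\mathbf A$. The generator then adds at most $f(n)$ strings to its exhaustion $\mathbf G$. Both limits $A$ and $G$ must be infinite, but we do **not** assume $A\subseteq T$. Generators are deterministic functions of the history, with no computational restriction.

A string is **unused** if neither player has produced it. A generator is **novel** if it outputs only unused strings. It is **$\gamma$-novel** if, for every $n$, at least a $\gamma$-fraction of $G_n$ was unused when generated.

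**Definition 3.1.** A generator **guarantees precision $q$ at level $p$** if $\pi(T,\mathbf G)\ge q$ for every $T\in\mathcal T$ and every adversary with $\pi(T,\mathbf A)\ge p$. Guarantees of recall and tail precision are defined likewise.

Our generators tolerate arbitrary omissions from $T$. The adversaries in our impossibility proofs omit nothing.

### 3.2 Hosted and towered collections

Precision and recall conflict when the noise for one candidate is the bulk of another. Write $U\ll H$ if $U\subseteq H$ and $|U\cap H[N]|=o(N)$.

**Definition 3.2.** A **host** of a family $F$ is a language $H\in\mathcal T$ with $\bigcup F\ll H$. A **tower** over $F$ is an infinite sequence $H_1,H_2,\ldots\in\mathcal T$ with $\bigcup F\ll H_1\ll H_2\ll\cdots$. A collection is **hosted** (respectively, **towered**) if every value in its spectrum is attained by a family with a host (respectively, a tower).

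**Proposition 3.3.** *Any nonempty countable collection of languages $L\ll\Sigma^*$, together with $\Sigma^*$, is hosted. Over $\{a,b\}$ in length-lexicographic order, every countable collection containing the infinite regular languages is towered, and every spectrum is the spectrum of a towered collection.*

The proof is in Appendix A.

## 4 Generating from imprecise adversaries

We describe the template for a growing schedule. Appendix B adapts it to single steps.

Let $\mathcal T_m=\{L_1,\dots,L_m\}$, and call its cells the cells of **level** $m$. The only cell of level $0$ is $\Sigma^*$. Let $E_m$ be the union of the finite atoms of $\mathcal T_m$. These sets are finite and increase with $m$. Let $m_n$ be the largest $m$ satisfying

$$
7^m(|E_m|+1)\le\min\Big\{|A_n|,\ \inf_{i\ge n}f(i),\ \inf_{i\ge n}S_i/f^*(i)\Big\},\tag{1}
$$

or $0$ if there is none. Then $m_n$ is nondecreasing and tends to infinity. Put $\varepsilon_n=(2/3)^{m_n+1}$.

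A **request** for a cell is served by outputting the smallest unused string of that cell.

> **Algorithm 1.** In round $n$, do nothing if $m_n=0$. Otherwise:
>
> 1. Choose a level $j_n\le m_n$ and a distribution $\nu_n$ on its cells.
> 2. *Main requests.* Request each cell $C$ of level $j_n$ exactly $\lceil(1-2\varepsilon_n)f(n)\nu_n(C)\rceil$ times.
> 3. *Exploration.* Request each cell of level at most $m_n$ exactly $\lfloor f(n)/3^{m_n+1}\rfloor$ times.

Sparse exploration is taken from Strauss et al. (2026), and a slowly growing scope is used by Cai et al. (2026). Our choices of $\nu_n$ partly reproduce the adversary's proportions across cells, in the spirit of representative generation (Peale, Raman and Reingold, 2025).

**Lemma 4.1 (Shadowing).** *Algorithm 1 is novel and respects the schedule. Let $T\in\mathcal T$, suppose $j_n\to\infty$, and let $B_n$ be the set of strings that serve the requests of round $n$.*

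1. *For large $n$, $|B_n|\ge(1-2\varepsilon_n)f(n)$ and $|B_n\cap T|\ge(1-2\varepsilon_n)f(n)\nu_n(T)$.*
2. *Suppose that, for large $n$, every cell $C\subseteq T$ of level $j_n$ satisfies*
$$f(n)\nu_n(C)\ge x\,|\Delta A_n\cap C|.\tag{2}$$
*Then $\rho(D,G)\ge x/(1+x)$ for every cell $D\subseteq T$ of every family, including $D=T$.*

*Proof sketch.* Fix a prefix of $D$. While a cell has unused strings in this prefix, each string the adversary takes there is answered by about $x$ outputs there. Each cell therefore loses at most two unanswered batches. Exploration uses up the prefix while these losses are still negligible. The full proof is in Appendix B. ∎

### 4.1 Generation with optimal precision

**Theorem 4.2.** *Let $\mathcal T$ be any countable collection and let $p\in[0,1]$. At level $p$:*

1. *A novel generator guarantees precision $\varphi(p)$.*
2. *For every $\gamma<1$, a $\gamma$-novel generator guarantees precision $\varphi(p)$ and recall $1$.*
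3. *No generator, novel or not, guarantees precision greater than $\varphi(p)$.*

*For growing schedules, the same statements hold for tail precision.*

*Proof sketch.* If $\varphi(p)=p$, reproduce the empirical distribution of the data on cells. Otherwise, the languages with empirical precision above $p^-$ form a family of value above $p^-$, hence of value at least $\varphi(p)$, and we play its optimal distribution. Conversely, a single adversary fits every member of a family of value at least $p$. Full proofs for the rest of this section are in Appendices C and D. ∎

Theorem 2.3 now describes generators. Unless the data are of no help in the worst case, precision $p$ cannot be raised beyond $p/(1-p)$. Since $\varphi\circ\varphi=\varphi$, successive generators trained on one another's output need never lose precision, but their guarantee improves at most once.

### 4.2 Generation with novelty and recall

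Under strict novelty, every string that the adversary reveals first is lost. A generator that ignores apparent noise may therefore lose most of the target.

**Theorem 4.3.** *Let $\mathcal T$ be any countable collection and let $p,x\in[0,1]$. At level $p$, a novel generator guarantees*
$$
\rho(T,G)\ge\frac{x}{1+x},\qquad \pi(T,\mathbf G)\ge(1-x)\varphi(p)+xp .
$$
*If $\mathcal T$ is hosted, no novel generator with this recall guarantees higher precision. No novel generator guarantees recall above $1/2$.*

*Proof sketch.* Answer each revealed string with $x$ requests for its cell, and spend the remaining outputs as in Theorem 4.2. For optimality, the adversary places all of its noise in a host, which the generator must cover. ∎

The ceiling $1/2$ is due to Kleinberg and Wei. Taking $x=1$ shows that matching the precision of the data costs no recall, while on hosted collections every improvement does. If $p<\varphi(p)=1$, and the error rates are $e_A=1-p$ and $e_G\le e_A$, the optimal recall on a hosted collection is
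$$
\frac{e_G}{e_G+e_A}.
$$
A generator that is ten times cleaner than its data can thus guarantee recall $1/11$, and no more.

Exploration also generates all of $T\setminus A$. For a clean adversary with lower recall $\alpha$ and upper recall $\beta$, the case $p=x=1$ therefore gives precision one and recall $\max(1-\beta,1/2)$. The corresponding bound of Strauss et al. (2026) is $\max(1-\beta,\alpha/3)$.

### 4.3 Generation with tail precision

Precision lets the generator average its errors over time, whereas tail precision does not. An adversary can exploit this by concentrating its noise.

**Theorem 4.4.** *Fix a growing schedule.*

1. *At level $p$, the generator of Theorem 4.3 guarantees tail precision $(1-x)\varphi(p)$. If $\mathcal T$ is towered, this is optimal among novel generators that guarantee recall $x/(1+x)$.*
2. *Against adversaries with $\tau(T,\mathbf A)\ge p$, the same generator guarantees tail precision $(1-x)\varphi(p)+xp$. If $\mathcal T$ is hosted, this is optimal at that recall.*

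*Proof sketch.* For optimality in (1), the adversary attacks, in bursts, a member of the tower that the generator has neglected. If the generator responds, one of its batches is imprecise, and later bursts are made relatively shorter. If it stops responding, it loses recall on a member of the tower. ∎

For the regular or context-free languages, the optimal precision at recall $r\le1/2$ is $p$, but the optimal tail precision is only
$$p\cdot\frac{1-2r}{1-r}.$$
At $p=1$, this is a quantitative counterpart of the result of Mehrotra et al. (2025) that vanishing noise can prevent dense, eventually valid generation.

### 4.4 Generation with cellwise recall

Without hosts, the line in Theorem 4.4(2) can sometimes be beaten. We obtain an exact answer for all collections when no part of the target may be neglected. The **cellwise recall** of $G$ is the infimum of $\rho(D,G)$ over all cells $D\subseteq T$ of all families. By Lemma 4.1, all of our generators already attain their recall in this stronger sense.

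For $p<1$ and $x\in[0,1]$, define
$$
Q(p,x)=\inf_{F,\mu}\ \max_{\substack{\nu\in M(F)\\ \nu\ge x\mu}}\ \min_{L\in F}\nu(L).\tag{3}
$$
The infimum is over families $F$ and $\mu\in M(F)$ with $\mu(\bigcup F)=1$ and $\mu(L)>p$ for all $L\in F$.

**Theorem 4.5.** *Fix any countable collection and a growing schedule, and consider adversaries with $\tau(T,\mathbf A)>p$. Among novel generators that guarantee cellwise recall $x/(1+x)$, the optimal precision and the optimal tail precision both equal $Q(p,x)$, and both are attained.*

*Proof sketch.* Solve the inner program of (3) for the adversary's latest batch. Conversely, an adversary that plays $\mu$ forever forces $\nu\ge x\mu$. ∎

For two disjoint languages and $p<1/2$, (3) gives $Q(p,x)=\min\{1/2,\,1-x(1-p)\}$. Here the optimal precision $1/2$ is compatible with recall up to $1/(3-2p)$.

## 5 Conclusion

Measuring the adversary by precision produces a precision–recall trade-off already for countable collections. The spectrum determines how far a generator can improve on its data. Strict novelty is what makes this improvement cost recall, and control of individual batches costs a further $xp$ in the worst case. We leave open the exact frontier for collections without hosts under ordinary recall, as well as the frontiers of randomized generators.

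## A The spectrum

If $F\subseteq F'$, every cell of $F'$ lies in a cell of $F$, and every cell of $F$ contains a cell of $F'$. Distributions can therefore be *projected* from $M(F')$ to $M(F)$ and *lifted* back, preserving the masses of the members of $F$. In particular, $v(F')\le v(F)$.

Conditioning on $U=\bigcup F$ shows that every $\nu\in M(F')$ satisfies
$$
\min_{L\in F}\nu(L)\le v(F)\,\nu(U).\tag{4}
$$
Hence optimal distributions for $F$ are supported in $U$.

**Proof of Theorem 2.3.** Put $q=\varphi(p)$. Suppose $v(F)<p$, and let $F'\subseteq F$ be a minimal subfamily of value below $p$. It has $k\ge2$ members. For each $L\in F'$, the family $F'\setminus\{L\}$ has value at least $p$, hence at least $q$. Lift one of its optimal distributions to $\mu_L\in M(F')$.

(1) Averaging the $\mu_L$ gives $p>v(F')\ge q(k-1)/k$, so $k<q/(q-p)$. The value of a family of size $k$ depends only on which of its $2^k$ membership patterns are cells. Thus $v(F')$ ranges over a finite set of numbers below $p$. Choose $p^-<p$ at least as large as all of them, allowing $p^-<0$. Since $v(F)\le v(F')$, no value lies in $(p^-,p)$. By definition, none lies in $[p,q)$.

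(2) If $q>p$, then $\varphi$ is constant near $p$ by (1). If $q=p$, then $t\le\varphi(t)\le p$ for $t<p$, which gives left-continuity. If in addition $p$ is irrational, it is not a value. Values then accumulate at $p$ from above, which gives right-continuity.

(3) If $q>\varphi(0)$, some family has value below $q$, hence below $p$, so $F'$ exists. Give weight $1/(1+q)$ to one $\mu_L$ and weight $q/(1+q)$ to a cell inside $L$. Every member of $F'$ receives mass at least $q/(1+q)$. Thus $q/(1+q)<p$, that is, $q<p/(1-p)$. ∎

**Proof of Proposition 3.3.** Adding a superset of $\bigcup F$ to $F$ does not change its value, and a nested family has value $1$. The first claim follows because a finite union of sets of density zero has density zero.

Let $H_j$ be the regular language of strings with at most $j$ occurrences of $b$. It has $\Theta(\ell^{j+1})$ strings of length at most $\ell$, so $a^*\ll H_1\ll H_2\ll\cdots$. By Example 2.2, every rational in $(0,1]$ is the value of a family of regular subsets of $a^*$. This proves the second claim.

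For the third, transport the given collection into $a^*$ by a bijection and add all the $H_j$. Neither step changes the spectrum. ∎

## B The shadowing algorithm

**Single steps.** Divide time into stages, where stage $n$ ends once the adversary has revealed $n$ new strings during it. Run Algorithm 1 on stages with $f(n)=n$. Issue the at most $n$ requests of stage $n$ at its end, and serve them one per round during stage $n+1$.

Below, a *stage* means a round when the schedule is growing. In Appendices B and C, the symbols $f$, $S_n$, $A_n$ and $B_n$ refer to stages. In both settings, the requests of stage $n$ are served by the end of stage $n+1$. A single stage contributes $o(S_n)$ strings, so precision can be computed along the sets $B_1\cup\dots\cup B_n$.

**Proof of Lemma 4.1.** Cells are infinite, so every request can be served by an unused string. Let $m=m_n\ge1$. There are fewer than $2^{m+1}$ cells of level at most $m$, so exploration makes at most $\varepsilon_nf(n)$ requests. The main requests number between $(1-2\varepsilon_n)f(n)$ and $(1-2\varepsilon_n)f(n)+2^m$. Since $f(n)\ge7^m$, we have $2^m\le\varepsilon_nf(n)$. Thus the schedule is respected. Part 1 follows by summing the main requests over the cells inside $T$.

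For part 2, assume $x>0$. Up to a finite set, a cell of any family is a finite disjoint union of cells of a common level. It therefore suffices to treat a cell $D\subseteq T$ of some level $\ell$.

Fix $n_0$ such that, for all $n\ge n_0$, we have $m_n\ge2$, $j_n\ge\ell$ and (2). Let $P=D[N]$. Let $K$ be the first stage such that $P$ has no unused string once the requests of stage $K$ have been served. It exists because $D$ is explored in every stage from $n_0$ on. Moreover, $K\to\infty$ as $N\to\infty$. Write $m=m_K$.

*The prefix is long compared with a batch.* All exploration requests for $D$ from stages before $K$ are served in $P$. Hence
$$
N\ge\sum_{n_0\le i<K}\Big\lfloor\frac{f(i)}{3^{m_i+1}}\Big\rfloor\ge\frac{S_{K-1}-S_{n_0}}{2\cdot3^{m+1}},
$$
so $S_K=O(3^mN)$. By (1),
$$
2^mf^*(K)\,(|E_m|+1)\le(2/7)^mS_K=O\big((6/7)^mN\big)=o(N).\tag{5}
$$

*Charging stolen strings.* Call the strings of $P\setminus G$ *stolen*. Each was unused when the adversary revealed it. This happened by stage $K$ for a growing schedule, and by stage $K+1$ for single steps, where $f(K+1)\le2f(K)$.

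Discard the stolen strings that lie in $E_m$, were revealed before stage $n_0$, or were revealed from stage $K$ on. There are at most $|E_m|+S_{n_0}+3f^*(K)=o(N)$ of them. Every other stolen string was revealed in a stage $i\in[n_0,K)$ and lies in a cell $C\subseteq D$ of level $j_i$. Assign it to the pair $(i,C)$.

Call $(i,C)$ *paid* if all main requests for $C$ from stage $i$ are served in $P$. Put $x'=(1-2\varepsilon_{n_0})x$. By (2), a paid pair produces at least $x'$ strings of $P\cap G$ for each stolen string assigned to it. Different pairs produce different strings.

If $(i,C)$ is not paid, then at some time the smallest unused string of $C$ lay outside $P$. Since $P$ is an initial segment of $D\supseteq C$, all of $C\cap P$ is used by the end of stage $i+1$. For each set $C$, unpaid pairs therefore receive stolen strings from at most two stages. In total, unpaid pairs receive at most $2^{m+2}f^*(K)$ strings, which is $o(N)$ by (5).

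We conclude that
$$
|P\cap G|\ge x'\big(|P\setminus G|-o(N)\big),
$$
so $\rho(D,G)\ge x'/(1+x')$. Letting $n_0\to\infty$ proves the claim. ∎

## C Generators

**Achievability in Theorems 4.2–4.4.** Take $j_n=m_n$. Let $\mu_n$ be the empirical distribution of $A_n\setminus E_{m_n}$ on the cells of level $m_n$. By (1), $|E_{m_n}|=o(|A_n|)$, so $\liminf\mu_n(T)\ge p$.

We define a distribution $\eta_n$ on the same cells. If $\varphi(p)=p$, let $\eta_n=\mu_n$. Otherwise, take $p^-$ from Theorem 2.3 and let
$$F_n=\{L\in\mathcal T_{m_n}:\mu_n(L)>p^-\}.$$
If $F_n$ is empty, choose $\eta_n$ arbitrarily. If not, $\mu_n$ witnesses $v(F_n)>p^-$, so $v(F_n)\ge\varphi(p)$, and we let $\eta_n$ be a lift of an optimal distribution for $F_n$. For large $n$, we have $T\in F_n$. In both cases,
$$\liminf_n\eta_n(T)\ge\varphi(p).$$

Put $\theta_n=|\Delta A_n\setminus E_{m_n}|/f(n)\le1$ and
$$
\nu_n(C)=x\,\frac{|\Delta A_n\cap C|}{f(n)}+(1-x\theta_n)\,\eta_n(C).
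$$
This is a distribution satisfying (2), so the recall is at least $x/(1+x)$. Since $|E_{m_n}|=o(f(n))$, Lemma 4.1 gives
$$
|B_n\cap T|\ge x\,|\Delta A_n\cap T|+\big(f(n)-x|\Delta A_n|\big)\varphi(p)-o(f(n)).\tag{6}
$$

*Precision.* Sum (6), and use $|A_n|\le S_n$ and $\varphi(p)\ge p$:
$$
\sum_{i\le n}|B_i\cap T|\ge\varphi(p)S_n-x(\varphi(p)-p)|A_n|-o(S_n)\ge\big((1-x)\varphi(p)+xp-o(1)\big)S_n .
$$
As $\sum_{i\le n}|B_i|\le S_n$, this proves the bound in Theorem 4.3.

*Tail precision.* Dropping the first term of (6) gives $\tau(T,\mathbf G)\ge(1-x)\varphi(p)$. If $\tau(T,\mathbf A)\ge p$, that term is at least $x(p-o(1))|\Delta A_n|$. Then (6) gives $\tau(T,\mathbf G)\ge(1-x)\varphi(p)+xp$.

*Theorem 4.2.* Part 1 is the case $x=0$. For part 2, serve the last request of each stage by the smallest string not yet generated, unless this would violate $\gamma$-novelty. At most one output per stage is affected, while $|B_n|\to\infty$. The replacement is therefore made in all late stages, so $G=\Sigma^*$, and (6) remains valid. ∎

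**Achievability in Theorem 4.5.** In round $n$, let $Y$ be the adversary's most recent nonempty batch. Let $j_n$ be the largest $j\le m_n$ with $Y\cap E_j=\emptyset$. Each $E_j$ meets only finitely many batches, so $j_n\to\infty$. Let
$$F=\{L\in\mathcal T_{j_n}:|Y\cap L|>p|Y|\}.$$
Since $\tau(T,\mathbf A)>p$, we have $T\in F$ for large $n$. If $F$ is empty, choose $\nu_n$ arbitrarily.

Otherwise, let $\tilde\mu$ be the empirical distribution of $Y\cap\bigcup F$ on the cells of level $j_n$, and let $\mu\in M(F)$ be its projection. The pair $(F,\mu)$ is admissible in (3). Write a maximizer for this pair as $x\mu+(1-x)\eta$ with $\eta\in M(F)$. Lift $\eta$ to $\tilde\eta$ at level $j_n$, and put
$$\nu_n=x\tilde\mu+(1-x)\tilde\eta.$$

For large $n$, we have $\nu_n(T)\ge Q(p,x)$. Condition (2) is trivial if $\Delta A_n=\emptyset$. Otherwise $Y=\Delta A_n$, and every cell $C\subseteq T$ of level $j_n$ has $\tilde\mu(C)\ge|Y\cap C|/f(n)$, so (2) holds again. Lemma 4.1 yields cellwise recall $x/(1+x)$ and $\pi(T,\mathbf G)\ge\tau(T,\mathbf G)\ge Q(p,x)$. ∎

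## D Adversaries

The adversaries below react to the generator. Since the generator is deterministic, each defines a fixed exhaustion.

### D.1 Stationary adversaries

Fix a family $F$ and $\mu\in M(F)$. Build a sequence of cells by choosing, at step $t$, a cell $C$ of largest *deficit*, meaning $t\mu(C)$ minus the number of times $C$ has been chosen. Before a choice the deficits sum to $1$. Afterwards they all exceed $-1$ and sum to $0$, so they stay bounded.

The **stationary adversary** for $\mu$ performs $f(n)$ steps in round $n$. If $t$ is a perfect square, step $t$ reveals the smallest string not yet revealed. Otherwise, it reveals the smallest unused string of the $t$-th cell $C$, and we call it a *$C$-step*. This applies the stealing strategy of Kleinberg and Wei (2025) in each cell.

We have $A=\Sigma^*$. Any $w$ consecutive steps include $\mu(C)w+O(\sqrt w)$ $C$-steps. Thus $\pi(L,\mathbf A)=\mu(L)$ for all $L\in F$. For growing schedules, $\tau(L,\mathbf A)=\mu(L)$ as well.

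**Lemma D.1.** *For every generator playing against this adversary, there is $\nu\in M(F)$ with $\pi(L,\mathbf G)\le\nu(L)$ for all $L\in F$. If the generator is novel, then every cell $C$ with $\rho(C,G)\ge x/(1+x)$, where $x\ge0$, satisfies $\nu(C)\ge x\mu(C)$.*

*Proof.* Pass to a subsequence along which $|G_n\cap C|/|G_n|\to\nu(C)$ for every cell $C$. Since $G$ is infinite, finite atoms have vanishing mass, so $\nu\in M(F)$. This gives the first claim.

For the second, assume $\mu(C)>0$. Let $z_n$ be the string revealed by the last $C$-step up to round $n$. All strings of $C$ up to $z_n$ are then used. By novelty, those that belong to $G$ already belong to $G_n$. Along the subsequence, they number at most $(\nu(C)+o(1))S_n$.

The $(\mu(C)+o(1))S_n$ strings revealed by $C$-steps are all at most $z_n$, and none belongs to $G$. Therefore $\rho(C,G)\le\nu(C)/(\nu(C)+\mu(C))$, which rearranges to the claim. ∎

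**Optimality in Theorem 4.2.** Let $v(F)\ge p$, and let $\mu$ be optimal for $F$. The stationary adversary has precision at least $p$ for every $L\in F$. By Lemma D.1, some $L\in F$ has $\tau(L,\mathbf G)\le\pi(L,\mathbf G)\le v(F)$. Take the infimum over $F$. ∎

**Optimality in Theorems 4.3 and 4.4(2).** Taking $F=\{L\}$ and $\mu(L)=1$ in Lemma D.1 forces $x\le1$, so recall above $1/2$ cannot be guaranteed.

Now let $F$ have value $v\ge p$, optimal distribution $\mu^*$ and host $H$. Put $U=\bigcup F$ and $J=H\setminus U$. Then $J$ is a cell of $F\cup\{H\}$, and $\rho(H,G)=\rho(J,G)$ because $U\ll H$. Use the stationary adversary for
$$
\mu=\frac pv\,\mu^*+\Big(1-\frac pv\Big)\delta_J ,
$$
where $\delta_J$ is the point mass on $J$. It has precision at least $p$ for every member of $F\cup\{H\}$. For growing schedules, the same holds for its tail precision.

The recall guarantee for $H$ gives $\nu(J)\ge x(1-p/v)$. By (4), some $L\in F$ has
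$$
\tau(L,\mathbf G)\le\pi(L,\mathbf G)\le v\,(1-\nu(J))\le(1-x)v+xp .
$$
Since $\mathcal T$ is hosted, we may take the infimum over all values $v\ge p$. ∎

**Optimality in Theorem 4.5.** Let $(F,\mu)$ be admissible in (3). The stationary adversary has tail precision above $p$ for every member of $F$. Every cell with $\mu(C)>0$ lies in some member, so the cellwise recall guarantee and Lemma D.1 give $\nu\ge x\mu$. The generator's precision for some member of $F$ is then at most the inner maximum in (3). Take the infimum over $(F,\mu)$. ∎

### D.2 Adversaries with bursts

**Optimality in Theorem 4.4(1).** The case $x=0$ follows from Theorem 4.2, so let $x>0$. Let $F$ have value $v\ge p$, optimal distribution $\mu^*$ and a tower $H_1,H_2,\dots$. Put $H_0=U=\bigcup F$ and $J_j=H_j\setminus H_{j-1}$. The sets $J_j$ are infinite, pairwise disjoint and disjoint from $U$. Also, $\rho(H_j,G)=\rho(J_j,G)$.

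Fix a novel generator that guarantees recall $x/(1+x)$ at level $p$, and fix $0<y<y'<x$. Call round $n$ **exposed** if
$$|\Delta G_n\setminus U|>y\,|\Delta G_n|.$$

As in other phase constructions (e.g., Hanneke et al., 2025), the target will depend on whether a counter stabilizes. The adversary reveals exactly $f(n)$ strings per round, starts with counter $k=1$, and alternates between two modes.

- **Rest.** Resume the stationary adversary for $\mu^*$. Continue for at least one round, and until the strings revealed in bursts form at most a $1/k$ fraction of $A_n$. Let $s$ be the last round of this rest.
- **Burst.** Let $R_k=\lceil k/(y'-y)\rceil$. Since $|G_s|\le S_s$, some $j\le R_k$ has $|G_s\cap J_j|\le S_s/R_k$. In each round, reveal the $f(n)$ smallest unused strings of $J_j$. Stop after the first round $e$ with $W:=S_e-S_s\ge S_s/k$. If some round of the burst was exposed, increase $k$ by one.

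Every rest and every burst is finite.

*The counter is unbounded.* Suppose it stabilizes at $k$. Let $j$ be the largest index chosen in infinitely many bursts. All but finitely many burst strings lie in $H_j$. So do all rest strings, apart from the $O(\sqrt{S_n})$ revealed at square steps. Hence $\pi(H_j,\mathbf A)=1$.

Consider a late burst on $J_j$, and let $z$ be its last string. None of its rounds is exposed, so
$$
|G_e\cap J_j|\le S_s/R_k+yW\le(k/R_k+y)W\le y'W .
$$
All strings of $J_j$ up to $z$ are used by round $e$. By novelty, at most $y'W$ of them belong to $G$, while the $W$ strings of the burst do not. This happens for arbitrarily large $z$, so
$$\rho(H_j,G)=\rho(J_j,G)\le\frac{y'}{1+y'}<\frac{x}{1+x},$$
contradicting the recall guarantee.

*Tail precision is low.* Consider a burst that starts with counter $k$. During this burst and the following rest, $A_n$ contains at most $2S_s/k+f^*(n)$ burst strings. Since $k\to\infty$, this is $o(S_n)$. Thus $\pi(L,\mathbf A)=\mu^*(L)\ge p$ for every $L\in F$.

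There are infinitely many exposed rounds. In all but finitely many of them, $\Delta G_n$ avoids the finite atoms of $F$. For such a round, (4) applied to the empirical distribution of $\Delta G_n$ gives some $L\in F$ with
$$
\frac{|\Delta G_n\cap L|}{|\Delta G_n|}\le(1-y)v .
$$
One language $L$ occurs infinitely often, and it satisfies $\tau(L,\mathbf G)\le(1-y)v$. The generator's tail precision guarantee is therefore at most $(1-y)v$. Letting $y\uparrow x$ and taking the infimum over all values $v\ge p$ gives $(1-x)\varphi(p)$. ∎
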